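# Two Accelerated Derivative-free Methods for Proximal Residual Equations, with the Optimal Rate for Convex Quadratic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free solvers for monotone equations are often applied to the sparse recovery equation $\min\{z,Qz+d\}=0$, which need not be monotone. We study the wider class $G(x)=x-\operatorname{prox}_h(x-\nabla f(x))=0$, where $f$ and $h$ are convex, $\nabla f$ has a known Lipschitz constant $L\ge1$, and only values of $G$ are available. From a feasible start, our first method reduces the error in $f+h$ to $O(1/N^2)$ in $N$ evaluations. Our second method is for quadratic $f$. If a solution lies within distance $R$ of the start, it attains
$$\|G(\hat x)\|=O\!\left(\frac{LR\,(N+L)}{N\,(N^2+L)}\right).$$
In dimension at least $2N+3$, no deterministic method that sees only $G$ improves this bound on the quadratic class by more than an absolute constant. Neither method needs $G$ to be monotone.

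## 1 Introduction

Let $h$ be a proper closed convex function on $\mathbb R^n$ with domain $\Gamma$, and let $f$ be convex with $L$-Lipschitz gradient. We consider the equation
$$G(x)=0,\qquad G(x)=x-T(x),\qquad T(x)=\operatorname{prox}_h\big(x-\nabla f(x)\big).\tag{1}$$
Its solutions are the minimizers of $\varphi=f+h$. When $h$ is the indicator of $\mathbb R^n_+$ and $\nabla f(z)=Qz+d$, it reads
$$\min\{z,\;Qz+d\}=0.\tag{2}$$
Xiao, Wang and Hu [3] obtained (2) from the quadratic program for sparse recovery in [2]. It has since become a standard application of derivative-free methods, which access an equation only through values of $G$.

Hamiss, Alshahrani and Syed [1] apply two such methods to (2). They generalize directions of Perry and Hager–Zhang type and combine them with the hyperplane projection of Solodov and Svaiter [4]. The purpose of such directions is to bring the speed of conjugate gradients to nonsmooth equations. Their analysis gives no rate, and it requires $G$ to be monotone. Monotonicity holds when $L\le2$; see [5, 6]. For larger $L$ it can fail, even between a feasible point and the solution (Section 3.1).

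Accelerated methods [7, 8] use $\nabla f$ and the proximal map separately, with a proximal step of order $1/L$. With that access, a residual $O(LR/N^2)$ is attainable [9]. The proximal conjugate gradient method of [10] also chooses its proximal step. In (1) this step is fixed inside $G$, and it is $L$ times too long. Antipin [11] showed that the projected gradient flow $\dot x=-G(x)$ converges for any inner step, but without acceleration. To our knowledge, no accelerated rate from values of $G$ alone was known for large $L$.

This paper determines how fast the quadratic class containing (2) can be solved from such values. Put
$$\varepsilon_N=\frac{LR\,(N+L)}{N\,(N^2+L)},\qquad L\ge1,\tag{3}$$
where $R$ bounds the distance from the start to a solution. The contributions are the following.

(i) For general $f$ and a feasible start, a damped momentum method has objective error $O(1/N^2)$ (Theorem 1).

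(ii) For quadratic $f$ and every $h$, a triple averaging method has residual $O(\varepsilon_N)$ (Theorem 2). The bound has no logarithmic factor and does not depend on $n$.

(iii) For quadratic $f$, with $f$ and $h$ unknown and $n\ge 2N+3$, every deterministic method has worst-case residual at least $\varepsilon_N/34$ (Theorem 3).

The optimal residual on the quadratic class therefore has three regimes.

| Evaluations | $N\le\sqrt L$ | $\sqrt L\le N\le L$ | $N\ge L$ |
|---|---|---|---|
| Order of the optimal residual | $LR/N$ | $L^2R/N^3$ | $LR/N^2$ |

In the last regime, the nonsmooth and possibly nonmonotone equation is solved at the worst-case rate of the best Krylov method for a positive semidefinite linear system [17].

Section 2 presents and analyzes the two methods. Section 3 gives the test problems that prove the lower bound, followed by the application to signal restoration. A conclusion closes the paper.

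## 2 Accelerated Derivative-Free Methods

We denote the starting point by $\bar x$ and use the following assumptions.

- **(A1)** $h$ is proper, closed and convex. The function $f$ is convex on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz for a known $L\ge1$.
- **(A2)** Equation (1) has a solution $x^*$ with $\|\bar x-x^*\|\le R$.
- **(A3)** $f(x)=\frac12x^TQx+d^Tx$, where $Q$ is symmetric and $0\preceq Q\preceq LI$.

Only the second method needs (A3). Neither needs to know $R$.

We write $\varphi^*=\varphi(x^*)$, $\langle u,v\rangle_A=u^TAv$ and $\|u\|_A^2=u^TAu$. The symbol $\lesssim$ hides an absolute constant. By the definition of the proximal map,
$$\nu(x):=x-T(x)-\nabla f(x)\in\partial h(T(x)).$$
Hence
$$B(a,x):=h(a)-h(T(x))-\langle\nu(x),\,a-T(x)\rangle\tag{4}$$
is nonnegative, is convex in $a$, and vanishes at $a=T(x)$.

### 2.1 The Damped Momentum Method

The first method uses a two-term direction, as in conjugate gradient methods, with weights of Nesterov's type [7]. Its reported point $a_k$ is always a convex combination of $\bar x$ and values of $T$.

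#### 2.1.1 Damped Momentum Algorithm

**Algorithm 1.** Given $\bar x\in\Gamma$, set $q=1/(1+L)$, $a_0=\bar x$, $p_0=0$ and $t_0=1$. For $k=0,1,\dots$:

1. Let $t_{k+1}$ be the positive root $t$ of $(t-q)(t+1)=t_k(t_k+1)$.
2. Set $x_k=a_k+p_k/t_{k+1}$ and evaluate $G(x_k)$.
3. Set $a_{k+1}=(1-q)a_k+q\,(x_k-G(x_k))$.
4. Set $p_{k+1}=-q\,t_{k+1}G(x_k)+(1-q/t_{k+1})\,p_k$.

#### 2.1.2 Convergence Analysis of the Damped Momentum Method

The analysis measures $f$ at two points on either side of $a_k$. Define
$$W_k=t_k(t_k+1),\qquad b_k=a_k-\frac{p_k}{t_k},\qquad c_k=a_k+\frac{(1-q)p_k}{t_k-q},\qquad \kappa_k=\frac{t_k-q}{(2-q)t_k-q}.$$
Then $a_k=\kappa_kc_k+(1-\kappa_k)b_k$.

**Lemma 1.** *Let $t=t_{k+1}$ and $r=G(x_k)$. Then:*

(a) *$t\ge t_k+q/2$, $\ W_k=(1-q/t)W_{k+1}$, and $\frac12\le\kappa_k<1$.*

(b) *$c_{k+1}=x_k-(q/\kappa_{k+1})\,r$.*

(c) *$b_{k+1}=\rho b_k+(1-\rho)x_k$ for some $\rho\in[0,1]$ with $\rho W_{k+1}(1-\kappa_{k+1})\le W_k(1-\kappa_k)$.*

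*Proof.* Step 1 gives $(t-t_k)(t+t_k+1)=W_{k+1}-W_k=q(t+1)$. Together with $t_0=1$, this implies (a).

Step 3 reads $a_{k+1}=a_k+qp_k/t-qr$. Substituting this and Step 4 into the definitions gives (b) and
$$x_k-b_{k+1}=(2-q-q/t)\,p_k/t.$$
Since $x_k-b_k=(1/t+1/t_k)p_k$, we may take $\rho=(2-q-q/t)\,t_k/(t+t_k)\in[0,1]$. Finally, $1-\kappa_j=(1-q)/(2-q-q/t_j)$ and $q+q/t_k\ge2q/t$, so
$$\rho W_{k+1}(1-\kappa_{k+1})\le\frac{(1-q)W_{k+1}}2=\frac{(1-q)W_k}{2-2q/t}\le W_k(1-\kappa_k).\qquad\square$$

**Theorem 1.** *Suppose (A1) and (A2) hold and $\bar x\in\Gamma$. After $N$ evaluations, Algorithm 1 gives $a_N\in\Gamma$ with*
$$\varphi(a_N)-\varphi^*\le\frac{2(\varphi(\bar x)-\varphi^*)+R^2/2}{\big(1+\frac{N}{2(1+L)}\big)^2}.$$

*Proof.* Let
$$V_j=W_j\big[h(a_j)+\kappa_jf(c_j)+(1-\kappa_j)f(b_j)-\varphi^*\big]+\tfrac12\|a_j+p_j-x^*\|^2.$$
Fix $k$, and let $t$ and $r$ be as in Lemma 1. Put $\hat h=B(\cdot,x_k)$ and $\hat f(z)=f(z)-f(x_k)-\langle\nabla f(x_k),z-x_k\rangle\ge0$. Since $r=\nabla f(x_k)+\nu(x_k)$, the bracket in $V_j$ equals
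$$\hat h(a_j)+\kappa_j\hat f(c_j)+(1-\kappa_j)\hat f(b_j)+\langle r,a_j-x^*\rangle-\hat f(x^*)-\hat h(x^*).$$
Convexity, smoothness and Lemma 1 give
$$\begin{aligned}
W_{k+1}\hat h(a_{k+1})&\le(1-q)W_{k+1}\hat h(a_k)\le W_k\hat h(a_k),\\
W_{k+1}(1-\kappa_{k+1})\hat f(b_{k+1})&\le W_k(1-\kappa_k)\hat f(b_k),\\
W_{k+1}\kappa_{k+1}\hat f(c_{k+1})&\le Lq^2W_{k+1}\|r\|^2.
\end{aligned}$$
With $\alpha=W_{k+1}-W_k=q(t+1)$, we also have $a_{k+1}+p_{k+1}=a_k+p_k-\alpha r$ and
$$W_{k+1}(a_{k+1}-x^*)-W_k(a_k-x^*)=\alpha(a_k+p_k-x^*)-qW_{k+1}r.$$
The terms containing $\langle r,a_k+p_k-x^*\rangle$ therefore cancel in $V_{k+1}-V_k$. As $\alpha^2/2\le q^2W_{k+1}$,
$$V_{k+1}-V_k\le qW_{k+1}(Lq+q-1)\|r\|^2=0.$$
Thus $W_N(\varphi(a_N)-\varphi^*)\le V_N\le V_0$. Lemma 1(a) gives $W_N\ge(1+qN/2)^2$, and the bound follows. $\square$

### 2.2 The Triple Averaging Method

Algorithm 1 averages with a weight of order $1/L$. For quadratic $f$, three coupled averages permit a weight of order $1/\sqrt L$.

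Call $S(x)=\operatorname{prox}_h(x-Ax-c)$ a *quadratic map* with matrix $A$ if $A$ is symmetric positive definite. In statements about such a map, $S$ takes the place of $T$, and $f,\varphi,\nu,B,x^*$ refer to $f(x)=\frac12x^TAx+c^Tx$. For $x\in\mathbb R^n$ and $a\in\Gamma$, define
$$M_S(x,a)=\varphi(a)-\varphi^*+B(a,x)+\|S(x)-a\|^2+\|x-a\|_{I+A}^2.\tag{5}$$
The two middle terms are a two-point variant of Fukushima's regularized gap function [12]. The method never computes $M_S$. Since $\varphi(a)-\varphi^*\ge\frac12\|a-x^*\|_A^2$,
$$\|x-S(x)\|^2\le2M_S,\qquad\|a-x^*\|_A^2\le2M_S,\qquad\|x-x^*\|_A^2\le4M_S.\tag{6}$$

Suppose $\mu I\preceq A\preceq\ell I$ with $0<\mu\le1\le\ell$. Set
$$q=\frac1{8\sqrt\ell},\qquad\sigma=1-q,\qquad\gamma=\frac{\sqrt\mu}8,\qquad\theta=1+\sigma-\gamma\in[\tfrac74,2].$$
Given $x_0\in\mathbb R^n$ and $a_0\in\Gamma$, let $w_0=0$ and $v_0=(S(x_0)-a_0)/\sigma$. For $k\ge1$, compute
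$$\begin{aligned}
s_k&=\theta(\sigma w_{k-1}+qv_{k-1}),\\
x_k&=\sigma x_{k-1}+q(a_{k-1}+s_k),\\
v_k&=S(x_k)-a_{k-1},\\
a_k&=a_{k-1}+qv_k,\qquad w_k=\sigma w_{k-1}+qv_k.
\end{aligned}\tag{7}$$
Each step uses one value of $S$, and every $a_k$ lies in $\Gamma$. The design of (7) was guided by the multipliers of Zames and Falb [13], used for optimization in [14]. The proofs below do not depend on that theory.

**Lemma 2.** *Let $B_k=B(a_k,x_k)$ and*
$$\mathcal E_k=\varphi(a_k)-\varphi^*+\sigma B_k+\frac{\sigma^2+\theta q^2}2\|v_k\|^2+\frac{\theta\sigma}2\|w_k\|_{I+A}^2.$$
*Then $\mathcal E_0\le M_S(x_0,a_0)$, and for $k\ge1$,*
$$\mathcal E_k-\mathcal E_{k-1}\le-q\big(\gamma\|v_k\|^2+B_k+\tfrac12\|w_k\|_A^2\big).$$

*Proof.* The first claim follows from $w_0=0$ and $\theta q^2\le\sigma^2$.

Write $y_k=S(x_k)$ and $\nu_k=\nu(x_k)$. We omit the index $k$ and use $\Delta$ for the backward difference. Since $y_j-a_j=\sigma v_j$ for all $j\ge0$, recurrence (7) gives, with $e=x_k-a_{k-1}$,
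$$\Delta y=qv+\sigma\Delta v,\qquad\sigma\Delta x+qe=qs,\qquad s=\theta(w-q\Delta v),\qquad\sigma\Delta w=q(v-w).\tag{8}$$

Let $D=B(a_{k-1},x_k)$. Convexity gives $B_k\le D$ and $h(a_k)-h(a_{k-1})\le q(\langle\nu,v\rangle-D)$. Moreover, $\nabla f(a_{k-1})+\nu=(I-A)e-v$. Hence
$$\Delta\varphi(a)\le q\langle(I-A)e,v\rangle-q\|v\|^2-qB_k+\tfrac{q^2}2\|v\|_A^2.\tag{9}$$
The inequality $h(y_k)\ge h(y_{k-1})+\langle\nu_{k-1},\Delta y\rangle$ gives $D\le B_{k-1}+\langle\Delta\nu,v\rangle$. Since $\Delta\nu=(I-A)\Delta x-\Delta y$,
$$\Delta B\le\langle(I-A)\Delta x-qv-\sigma\Delta v,\,v\rangle.\tag{10}$$
Add (9) to $\sigma$ times (10) and use (8):
$$\begin{aligned}
\Delta(\varphi(a)+\sigma B)\le{}&\theta q\langle(I-A)w,v\rangle-q(\theta+\gamma)\|v\|^2-(\sigma^2+\theta q^2)\langle\Delta v,v\rangle\\
&+\theta q^2\langle\Delta v,v\rangle_A+\tfrac{q^2}2\|v\|_A^2-qB_k.
\end{aligned}$$
We also have $2\langle\Delta v,v\rangle=\Delta\|v\|^2+\|\Delta v\|^2$ and
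$$\tfrac{\theta\sigma}2\,\Delta\|w\|_{I+A}^2=\theta q\langle w,v-w\rangle_{I+A}-\tfrac{\theta q^2}{2\sigma}\|v-w\|_{I+A}^2.$$
Combining these relations gives
$$\begin{aligned}
\Delta\mathcal E\le{}&-q\gamma\|v\|^2-qB_k-\theta q\|v-w\|^2-\theta q\|w\|_A^2-\tfrac{\theta q^2}2\|v-w\|_A^2-\tfrac{\sigma^2}2\|\Delta v\|^2\\
&+\theta q^2\langle\Delta v,v\rangle_A+\tfrac{q^2}2\|v\|_A^2.
\end{aligned}$$

By Young's inequality, the last line is at most $\frac34q^2\|v\|_A^2+4q^2\ell\|\Delta v\|^2$. Here $4q^2\ell=\frac1{16}\le\sigma^2/2$. Also $\|v\|_A^2\le(1+q)\|v-w\|_A^2+(1+1/q)\|w\|_A^2$, so
$$\tfrac\theta2\big(q\|w\|_A^2+q^2\|v-w\|_A^2\big)\ge\tfrac{\theta q^2}{2(1+q)}\|v\|_A^2\ge\tfrac79q^2\|v\|_A^2.$$
The last line is thus absorbed, and $-\frac{\theta q}2\|w\|_A^2$ remains. $\square$

**Lemma 3.** *For every $K\ge1$,*
$$M_S(x_K,a_K)\lesssim\frac{\sqrt{\ell/\mu}}K\,M_S(x_0,a_0).$$

*Proof.* Put $M=M_S(x_0,a_0)$, $g_k=x_k-a_k+w_k$ and $\mathcal F_k=\mathcal E_k+\|g_k\|_{I+A}^2$. By (7),
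$$g_k=\sigma g_{k-1}+qs_k.$$
Since $q^2\ell\le1$,
$$\|s_{k+1}\|_{I+A}^2\lesssim\|w_k\|_{I+A}^2+\|v_k\|^2\lesssim\mathcal E_k.\tag{11}$$
For $j\le k$, the vector $g_k$ is a convex combination of $g_j,s_{j+1},\dots,s_k$. As $\mathcal E$ is nonincreasing,
$$M_S(x_k,a_k)\lesssim\mathcal F_k\lesssim\mathcal F_j\lesssim M\qquad(0\le j\le k).\tag{12}$$
It is therefore enough to prove $q\sum_{k=1}^K\mathcal F_k\lesssim M/\gamma$.

If $u_k=\sigma u_{k-1}+q\xi_k$, convexity gives $q\sum_{k\ge0}\|u_k\|^2\le\|u_0\|^2+q\sum_{k\ge1}\|\xi_k\|^2$ in any norm. Apply this to $w$ in the Euclidean norm and to $g$ in $\|\cdot\|_{I+A}$. With Lemma 2 and (11), we obtain
$$q\sum_{k\ge0}\big(\|v_k\|^2+B_k+\|w_k\|_{I+A}^2+\|g_k\|_{I+A}^2\big)\lesssim M/\gamma.\tag{13}$$

Only the objective errors remain. Let $r_k=x_k-y_k=\nabla f(x_k)+\nu_k$. The subgradient inequalities for $f$ at $x_k$ and for $h$ at $y_k$ give
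$$\varphi(a_k)-\varphi^*\le\langle r_k,a_k-x^*\rangle+B_k+\tfrac12\|g_k-w_k\|_A^2.\tag{14}$$
From $r=g-w-\sigma v$, the identity $qg=qs-\sigma\Delta g$, and (8), we get
$$qr=-\gamma\Delta a-\Delta z,\qquad z:=(\theta-1)\sigma w+\theta q^2v+\sigma g.$$
Summation by parts then yields
$$q\sum_{k=1}^K\langle r_k,a_k-x^*\rangle\le\frac\gamma2\|a_0-x^*\|^2+\langle z_0,a_0-x^*\rangle-\langle z_K,a_K-x^*\rangle+q\sum_{k=1}^K\langle z_{k-1},v_k\rangle.$$
By (6) and (12), $\|a_k-x^*\|\lesssim\sqrt M/\gamma$ and $\|z_k\|\lesssim\sqrt M$. The last sum is controlled by (13) and the Cauchy–Schwarz inequality. The right side is therefore $\lesssim M/\gamma$. Together with (13) and (14), this proves the required bound. $\square$

**Remark 1.** If $Q\succeq\mu I$ with $0<\mu\le1$, Lemma 3 applies to $T$ itself. Restarting (7) then halves $M_T$ every $O(\sqrt{L/\mu})$ evaluations.

To treat singular $Q$, we regularize through the argument of the map. For $b\in\mathbb R^n$ and $0<\beta<1$, put
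$$S^{b,\beta}(u)=S\big(\beta b+(1-\beta)u\big).$$
This is a quadratic map with the same $h$ and matrix $\beta I+(1-\beta)A$, even when $A$ is only semidefinite. For $\lambda>0$, let
$$\beta_\lambda=\frac1{1+\lambda},\qquad\ell_\lambda=\frac{1+\lambda L}{1+\lambda},\qquad T_\lambda=T^{\bar x,\beta_\lambda}.$$
The matrix of $T_\lambda$ is $Q_\lambda=(I+\lambda Q)/(1+\lambda)$. Its spectrum lies in $[\beta_\lambda,\ell_\lambda]$, and $1\le\ell_\lambda\le L$.

#### 2.2.1 Triple Averaging Algorithm

Let $\mathrm{Avg}(S,\mu,\ell,x,a)$ be the pair $(x_K,a_K)$ obtained from $(x,a)$ by $K=\lceil K_0\sqrt{\ell/\mu}\,\rceil$ steps of (7). Here $K_0$ is a sufficiently large absolute constant. By Lemma 3, one call multiplies $M_S$ by at most a factor $\eta\lesssim1/K_0$. We require $\eta\le\frac12$, and the proofs impose two more absolute upper bounds on $\eta$.

The next procedure adapts the recursive regularization of Allen-Zhu [15] and of Lan, Ouyang and Zhang [16].

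**Procedure** $\mathrm{Refine}(S,\mu,\ell,x,a)$.

1. Set $(x',a')=\mathrm{Avg}(S,\mu,\ell,x,a)$.
2. If $\mu\ge1/8$, return $x'$.
3. Otherwise set $\beta=4\mu$ and $\tilde x=a'+(x'-a')/(1-\beta)$.
4. Compute $u=\mathrm{Refine}(S^{a',\beta},\beta,\ell,\tilde x,a')$ and return $\beta a'+(1-\beta)u$.

**Algorithm 2.** The input is $\bar x\in\mathbb R^n$ and an integer $m\ge0$.

1. Set $\lambda=1/L$, $u=\bar x$ and $a=T(\bar x)$.
2. Repeat $m$ times, in this order:
$$(u,a)\leftarrow\mathrm{Avg}(T_\lambda,\beta_\lambda,\ell_\lambda,u,a),\qquad u\leftarrow u-\tfrac{\beta_\lambda}2(u-\bar x),\qquad\lambda\leftarrow2\lambda.$$
3. Compute $\hat u=\mathrm{Refine}(T_\lambda,\beta_\lambda,\ell_\lambda,u,a)$.
4. Return $\hat x=\beta_\lambda\bar x+(1-\beta_\lambda)\hat u$.

Every map that occurs has the form $u\mapsto T(b+\rho u)$ with a scalar $\rho$. One value of it costs one value of $G$, and the algorithm can be run with a fixed number of stored vectors.

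#### 2.2.2 Convergence Analysis of the Triple Averaging Method

We first control the merit function when the map changes.

**Lemma 4.** *Let $S$ and $\tilde S$ be quadratic maps with the same $h$ and with data $(A,c)$ and $(\tilde A,\tilde c)$. Suppose $A\preceq2\tilde A$, $\tilde A\preceq2(I+A)$, and $x-Ax-c=\tilde x-\tilde A\tilde x-\tilde c$. Then, for $a\in\Gamma$,*
$$M_{\tilde S}(\tilde x,a)\lesssim M_S(x,a)+\|\tilde x-x\|^2_{\tilde A+\tilde A^{-1}}.\tag{15}$$

*Proof.* The proximal arguments agree, so the two middle terms of (5) are unchanged. The last term satisfies the bound by the triangle inequality and $I\preceq\tilde A+\tilde A^{-1}$.

For the objective error, let
$$\xi=\nabla\tilde f(a)-\nabla f(a)=(\tilde x-x)+\tilde A(a-\tilde x)-A(a-x).$$
Since $\tilde A^{-1}\preceq2A^{-1}$, the quantity $\|\xi\|^2_{\tilde A^{-1}}$ is at most a constant times the right side of (15). If $a+t\in\Gamma$, Young's inequality and the convexity of $h$ give
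$$\begin{aligned}
\tilde\varphi(a)-\tilde\varphi(a+t)&\le\|\xi\|^2_{\tilde A^{-1}}+h(a)-h(a+t)-\langle\nabla f(a),t\rangle-\tfrac18\|t\|_A^2\\
&\le\|\xi\|^2_{\tilde A^{-1}}+4\big(\varphi(a)-\varphi(a+t/4)\big).
\end{aligned}$$
The last difference is at most $\varphi(a)-\varphi^*$. Taking the supremum over $t$ finishes the proof. $\square$

**Lemma 5.** *Let $S$ be a quadratic map whose matrix has spectrum in $[\mu,\ell]$, where $0<\mu\le1\le\ell$. Let $a\in\Gamma$ and $M=M_S(x,a)$. Then $\mathrm{Refine}(S,\mu,\ell,x,a)$ uses $O(\sqrt{\ell/\mu})$ evaluations, and its output $\hat u$ satisfies*
$$\|\hat u-S(\hat u)\|\le8\sqrt{\mu M},\qquad\|\hat u-a\|\le5\sqrt{M/\mu}.$$

*Proof.* The parameter $\mu$ is multiplied by 4 at each level, so the costs are bounded by a geometric series. We prove the inequalities by induction on the depth.

By (6), both $x'$ and $a'$ lie within $4\sqrt{M/\mu}$ of $a$. If $\mu\ge1/8$, then $\|x'-S(x')\|\le\sqrt{2M}\le4\sqrt{\mu M}$, as required.

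Otherwise $\beta<\frac12$. Lemma 4 applies to $\tilde S=S^{a',\beta}$ and the points $x'$ and $\tilde x$. We have $\tilde x-x'=\beta(x'-a')/(1-\beta)$ and $\tilde A+\tilde A^{-1}\preceq I+A+\beta^{-1}I$. Therefore
$$M_{\tilde S}(\tilde x,a')\lesssim M_S(x',a')\le\eta M.$$
For small enough $\eta$, this gives $M_{\tilde S}(\tilde x,a')\le M/16$. The induction hypothesis then yields
$$\|u-\tilde S(u)\|\le4\sqrt{\mu M},\qquad\|u-a'\|\le\sqrt{M/\mu}.$$
Both claims follow from $\hat u-S(\hat u)=u-\tilde S(u)-\beta(u-a')$ and $\hat u-a'=(1-\beta)(u-a')$. $\square$

From here on, $x^*$ again denotes the solution in (A2).

**Lemma 6.** *Suppose (A1)–(A3) hold. Let $u_\lambda$ be the fixed point of $T_\lambda$, and put*
$$E_\lambda=\frac{(\lambda+L)R^2}{\lambda(1+\lambda)}.$$
*Then $\beta_\lambda\|u_\lambda-\bar x\|^2\le E_\lambda$ and $\beta_\lambda^2\|u_\lambda-\bar x\|_{Q_\lambda}^2\le5E_\lambda$.*

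*Proof.* Put $\beta=\beta_\lambda$, $x=\beta\bar x+(1-\beta)u_\lambda$, $e=x-x^*$ and $\bar e=\bar x-x^*$. Since $T(x)=u_\lambda$,
$$r:=G(x)=\beta(\bar x-u_\lambda)=(\bar e-e)/\lambda.$$
Monotonicity of $\partial h$ between $u_\lambda$ and $x^*$ gives $\langle r-Qe,\,e-r\rangle\ge0$. With $X^2=\lambda\|r\|^2+\|e\|_Q^2$, this becomes
$$(1+\lambda)X^2\le\lambda\langle r,\bar e\rangle+\langle e,\bar e\rangle_Q\le X\sqrt{\lambda+L}\,R.$$
Thus $X\le\beta\sqrt{\lambda+L}\,R$, and $\beta\|u_\lambda-\bar x\|^2=\|r\|^2/\beta\le E_\lambda$.

Moreover, $\|e-\bar e\|_Q\le X+\sqrt L\,R\le2\sqrt{\lambda+L}\,R$. Hence
$$\beta^2\|u_\lambda-\bar x\|_{Q_\lambda}^2=\beta^3\|u_\lambda-\bar x\|^2+\frac{\|e-\bar e\|_Q^2}{\lambda(1+\lambda)}\le5E_\lambda.\qquad\square$$

**Theorem 2.** *Suppose (A1)–(A3) hold and $N\ge1$. Run Algorithm 2 with the largest $m$ for which it uses at most $N$ evaluations, or set $\hat x=\bar x$ if there is no such $m$. Then*
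$$\|G(\hat x)\|\le C\varepsilon_N$$
*for an absolute constant $C$. If $\bar x\in\Gamma$, then with $O(\sqrt L\log2L)$ further evaluations the same bound holds at a point of $\Gamma$.*

*Proof.* We first show that
$$M_{T_\lambda}(u,a)\lesssim E_\lambda\tag{16}$$
holds after Step 1 and after every pass of Step 2, with a single constant.

After Step 1, $a=T_\lambda(u)$ and the spectrum of $Q_\lambda$ lies in $[\frac12,2]$. The vector $(I-Q_\lambda)(u-a)$ is a subgradient at $a$ of the objective of $T_\lambda$, which is $\frac12$-strongly convex. So $M_{T_\lambda}(u,a)\lesssim\|u-a\|^2=\|G(\bar x)\|^2$. Since $T$ is $L$-Lipschitz, $\|G(\bar x)\|\le2LR$. As $E_{1/L}\ge L^2R^2/2$, (16) holds initially.

Now consider one pass. Let $M$ be the merit at its start, $(u,a)$ the result of Avg, and $\tilde u=u-\frac{\beta_\lambda}2(u-\bar x)$. Then
$$(1-\beta_{2\lambda})(\tilde u-\bar x)=(1-\beta_\lambda)(u-\bar x),$$
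so $T_{2\lambda}$ at $\tilde u$ and $T_\lambda$ at $u$ have the same proximal argument. Also $\frac12Q_\lambda\preceq Q_{2\lambda}\preceq2Q_\lambda$. By (6) and Lemma 6,
$$\|\tilde u-u\|^2_{Q_{2\lambda}+Q_{2\lambda}^{-1}}\lesssim\beta_\lambda^2\|u-\bar x\|_{Q_\lambda}^2+\beta_\lambda\|u-\bar x\|^2\lesssim\|u-u_\lambda\|_{Q_\lambda}^2+E_\lambda\lesssim\eta M+E_\lambda.$$
Lemma 4 and $E_\lambda\le4E_{2\lambda}$ now give
$$\frac{M_{T_{2\lambda}}(\tilde u,a)}{E_{2\lambda}}\le C_1\Big(\eta\frac M{E_\lambda}+1\Big)$$
for an absolute constant $C_1$. Taking $\eta\le1/(2C_1)$ proves (16).

In Step 3, write $\beta=\beta_\lambda$. Lemmas 5 and 6, together with (6) and (16), give
$$\|\hat u-T_\lambda(\hat u)\|\lesssim\sqrt{\beta E_\lambda},\qquad\|\hat u-\bar x\|\le\|\hat u-a\|+\|a-u_\lambda\|+\|u_\lambda-\bar x\|\lesssim\sqrt{E_\lambda/\beta}.$$
Since $G(\hat x)=\hat u-T_\lambda(\hat u)-\beta(\hat u-\bar x)$,
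$$\|G(\hat x)\|\lesssim\sqrt{\beta E_\lambda}=\frac{R\sqrt{1+L/\lambda}}{1+\lambda},\qquad\lambda=\frac{2^m}L.\tag{17}$$

After $j$ passes, $\ell_\lambda/\beta_\lambda=1+2^j$. The whole run therefore uses $\Theta(2^{m/2})$ evaluations, a number that depends only on $m$ and $L$. Maximality of $m$ gives $\lambda\gtrsim N^2/L$, and (17) becomes $\|G(\hat x)\|\lesssim\varepsilon_N$. If no $m$ fits the budget, then $N=O(1)$, and the claim follows from $\|G(\bar x)\|\le2LR$ and $\varepsilon_N\ge LR/N^2$.

For a feasible output, change Step 2 of Refine: call Avg another $\lceil\log_2\ell\rceil$ times and return $a'$. This costs $O(\sqrt L\log 2L)$ evaluations. If $M$ is the merit on entry to this last level, the final merit is at most $M/\ell$. Since $(I-A)^2\preceq\ell(I+A)$,
$$\|a'-S(a')\|\le\|a'-S(x')\|+\|(I-A)(x'-a')\|\le2\sqrt M\le8\sqrt{\mu M}.$$
The inequalities of Lemma 5 thus remain valid. The output is now a convex combination of $\bar x$ and points of $\Gamma$. $\square$

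## 3 Worst-Case Test Problems

We now show that Theorem 2 is optimal up to a constant. A *deterministic method* knows $L$, $R$, $N$ and $\bar x$, but not $f$ or $h$. It evaluates $G$ at $N$ points, each chosen as an arbitrary function of the earlier answers, and then outputs any point. By translation we take $\bar x=0$.

Let $k=2N+1$ and
$$\lambda_i=\frac L2\sin^2\frac{(2i+1)\pi}{2k}\quad(0\le i\le N),\qquad\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_N).$$
For a unit vector $\omega\in\mathbb R^{N+1}$, let $H=[\sqrt{L/2}\,\omega,\ \Lambda^{1/2}]$, so that $\|H\|^2\le L$. Given $x^*\in\mathbb R\times\mathbb R^{N+1}$, let $f(x)=\frac12\|H(x-x^*)\|^2$, up to an additive constant. Let $h$ be the indicator of the hyperplane on which the first coordinate equals that of $x^*$. Then
$$G(x)=J(x-x^*),\qquad J=\begin{pmatrix}1&0\\ \sqrt{L/2}\,\Lambda^{1/2}\omega&\Lambda\end{pmatrix}.\tag{18}$$

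Let $P_0,\dots,P_N$ be the Lagrange polynomials for the nodes $\lambda_i$, and put
$$\alpha_i=\frac{P_i(0)-P_i'(0)}{\sqrt{\lambda_i}},\qquad\delta_i=\frac{P_i(0)}{\lambda_i}.$$

**Problem 3.1.** Take $x^*=(R,0)$ and $\omega_i=(|\alpha_i|/\|\alpha\|_1)^{1/2}$.

**Problem 3.2.** Take $x^*=(0,R\omega)$ and $\omega_i=(|\delta_i|/\|\delta\|_1)^{1/2}$.

Problem 3.2 and the rotation argument below follow Nemirovsky's treatment of linear equations [17]. Problem 3.1 produces the two additional regimes. Write $\mathcal K_j=\operatorname{span}\{Jx^*,\dots,J^jx^*\}$, with $\mathcal K_0=\{0\}$.

**Lemma 7.** *For every $x\in\mathcal K_N$,*
$$\|G(x)\|\ge\frac{L^2R}{16N(N^2+L)}\ \text{ in Problem 3.1},\qquad\|G(x)\|\ge\frac{LR}{18N^2}\ \text{ in Problem 3.2}.$$

*Proof.* The numbers $P_i(0)$ and $-P_i'(0)=P_i(0)\sum_{j\ne i}\lambda_j^{-1}$ both have sign $(-1)^i$. Define a polynomial $U$ of degree $N$ by
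$$\sqrt z\,U(z)=\sin k\vartheta,\qquad z=\tfrac L2\sin^2\vartheta,\quad 0\le\vartheta\le\tfrac\pi2.$$
Then $U=\sum_i(-1)^iP_i/\sqrt{\lambda_i}$. Using $\sin k\vartheta=k\sin\vartheta-\frac{k(k^2-1)}6\sin^3\vartheta+\cdots$ and $\sin\frac\pi{2k}\ge\frac1k$, we get
$$\|\alpha\|_1=U(0)-U'(0)=k\sqrt{\frac2L}\Big(1+\frac{k^2-1}{3L}\Big),\qquad\|\delta\|_1\le\frac{U(0)}{\sqrt{\lambda_0}}\le\frac{2k^2}L.\tag{19}$$

For $x\in\mathcal K_N$, we have $G(x)=-\chi(J)x^*$, where $\chi(z)=zP(z)$, $\deg P\le N$ and $P(0)=1$.

In Problem 3.1, let $\psi(z)=(\chi(z)-\chi(1))/(z-1)$. The second block of $\chi(J)x^*$ is $R\sqrt{L/2}\,\psi(\Lambda)\Lambda^{1/2}\omega$. Since $\chi(0)=0$, $\chi'(0)=1$ and $\deg\psi\le N$,
$$1=\psi(0)-\psi'(0)=\sum_i\alpha_i\sqrt{\lambda_i}\,\psi(\lambda_i)\le\|\alpha\|_1\,\|\psi(\Lambda)\Lambda^{1/2}\omega\|$$
by the Cauchy–Schwarz inequality. Thus $\|G(x)\|\ge R\sqrt{L/2}/\|\alpha\|_1$.

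In Problem 3.2, $\|G(x)\|=R\|\Lambda P(\Lambda)\omega\|$, and
$$1=P(0)=\sum_i\delta_i\lambda_iP(\lambda_i)\le\|\delta\|_1\,\|\Lambda P(\Lambda)\omega\|.$$
Both bounds now follow from (19), $k\le3N$ and $k^2-1\le8N^2$. $\square$

**Theorem 3.** *Let $L\ge1$, $R>0$, $N\ge1$ and $n\ge2N+3$. For every deterministic method using $N$ values of $G$, there is an equation (1) on $\mathbb R^n$ satisfying (A1)–(A3) on which its output obeys*
$$\|G(\hat x)\|\ge\varepsilon_N/34.$$

*Proof.* Choose the problem with the larger bound in Lemma 7. Since
$$\varepsilon_N\le\frac{L^2R}{N(N^2+L)}+\frac{LR}{N^2},$$
that bound is at least $\varepsilon_N/34$.

Let $V:\mathbb R^{N+2}\to\mathbb R^n$ be a linear isometry. The functions $f\circ V^T$ and $h\circ V^T$ satisfy (A1)–(A3), with solution $Vx^*$. Their residual is $G_V(z)=VG(V^Tz)$.

Denote the queries by $z_0,\dots,z_{N-1}$ and the output by $z_N$. We construct $V$ during the run so that
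$$V(\mathcal K_j^\perp)\perp z_j\qquad(0\le j\le N).\tag{20}$$
When $z_j$ is queried, $V$ is already defined on $\mathcal K_j$. Extend it isometrically to $\mathcal K_{j+1}$, sending the new direction, if there is one, to a vector orthogonal to $z_0,\dots,z_j$. After the output is chosen, define $V$ on $\mathcal K_N^\perp$ with image orthogonal to $V\mathcal K_N$ and to all the $z_j$. There is room for these choices because $n\ge(N+2)+(N+1)$.

By (20), $V^Tz_j$ lies in $\mathcal K_j$ and is determined by the restriction of $V$ to $\mathcal K_j$. By (18), $G(V^Tz_j)\in\mathcal K_{j+1}$. Each answer is therefore determined when it is needed and agrees with the final $G_V$. Finally, $\|G_V(z_N)\|=\|G(V^Tz_N)\|$ with $V^Tz_N\in\mathcal K_N$, so Lemma 7 applies. $\square$

**Remark 2.** The lower bound concerns methods that know the equation only through $G$. It does not cover a method that exploits a known $h$. With separate access to $\nabla f$ and to proximal maps of any step, $O(LR/N^2)$ is attainable for all $N$ [9]. By Theorems 2 and 3, the restriction to values of $G$ costs only a constant factor once $N\ge L$.

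### 3.1 Signal Restoration

Given a sensing matrix $H$, data $y$ and a weight $\tau>0$, consider
$$\min_x\ \tfrac12\|y-Hx\|^2+\tau\|x\|_1.$$
Splitting $x$ into its positive and negative parts gives equation (2) with
$$Q=\begin{pmatrix}H^TH&-H^TH\\-H^TH&H^TH\end{pmatrix},\qquad d=\begin{pmatrix}\tau\mathbf 1-H^Ty\\ \tau\mathbf 1+H^Ty\end{pmatrix}.$$
This equation always has a solution, and $\|Q\|=2\|H\|^2$.

The map in (2) is described as monotone in [1], but this fails without a restriction on $H$. Take the scalars $H=3$, $y=10/3$ and $\tau=1$, for which $z^*=(1,0)$ is a solution. At the feasible point $z=(3/2,1)$ we have $G(z)=(-9/2,1)$, and so
$$\langle G(z)-G(z^*),\,z-z^*\rangle=-\tfrac54<0.$$
The half-space that a hyperplane projection method would build at $z$ therefore excludes $z^*$. Rescaling $Q$ and $d$ restores monotonicity, but it changes the map supplied to the solver. Theorem 2 applies to the equation as it stands.

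**Corollary 1.** *For any $H$, $y$ and $\tau>0$, let $L\ge\max\{1,2\|H\|^2\}$ be known, and let $\bar z\ge0$ lie within distance $R$ of a solution of (2). Then $N+O(\sqrt L\log2L)$ values of the map in (2) suffice to compute $\hat z\ge0$ with*
$$\|\min\{\hat z,Q\hat z+d\}\|\le C\Big(\frac{LR}{N^2}+\frac{L^2R}{N^3}\Big).$$

*Proof.* Apply the feasible version of Theorem 2 with $h$ the indicator of the nonnegative orthant. $\square$

## Conclusion

Proximal residual equations can be solved at accelerated rates from their values alone, even when they are not monotone. For convex quadratic $f$ in large dimension, the optimal deterministic residual is $\Theta(\varepsilon_N)$, and it is attained with a fixed number of stored vectors. This class contains the sparse recovery equation for every sensing matrix.

Both methods need an upper bound on $L$. We have not optimized the constants or tested the methods numerically. For nonquadratic $f$, Theorem 1 bounds only the objective error, and the optimal dependence on $L$ remains open.
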